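\documentclass[12pt,onecolumn,draftclsnofoot,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,cite}
\theoremstyle{remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\uord}{\overline{\operatorname{ord}}\,}
\newcommand{\lord}{\underline{\operatorname{ord}}\,}
\newcommand{\Tow}{\operatorname{Tow}}
\newcommand{\pt}{p_{\mathrm{t}}}
\newcommand{\pe}{p_{\mathrm{e}}}
\newcommand{\pn}{p_{\mathrm{n}}}
\newcommand{\po}{p_{\mathrm{o}}}

\begin{document}

\title{A Fractional-Logarithm Limit on Transfer Actor-Critic Learning under Static Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transfer actor-critic algorithm (TACT) learns which base stations to switch off. We ask how fast it can be made by choosing its step sizes, its transferred policy and its projection radius. We study a single traffic state with deterministic costs that take $K\geq3$ distinct values. The step sizes are monotone Robbins--Monro sequences, independent of the horizon, with the actor no faster than the critic and with a mild regularity condition. In this setting, the limit on the expected regret after $T$ stages is the $\frac{1}{K-2}$-th compositional iterate of the logarithm. Regret at most $\log^{[\sigma]}T$ for all large $T$ is attainable without projection for every $\sigma<\frac1{K-2}$, and unattainable for every $\sigma>\frac1{K-2}$. For four cost values the limit is the half-logarithm. Actors that are faster than the threshold allows have almost linear regret. We also show that, with power-law step sizes and a large projection radius, a misleading transferred policy can delay the first use of the best action by a tower of exponentials of height $K-2$, with high probability. A transferred policy that encodes the uniform strategy can already cause a tower of height $\Omega(\log K)$.
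\end{abstract}

\section{Introduction}
An idle base station (BS) still draws power, so a cellular network can save energy by putting some BSs to sleep. Li \textit{et al.} \cite{tact} proposed to learn the switching pattern with a tabular actor-critic (AC) method \cite{konda,sutton}. To accelerate learning, their TACT algorithm mixes the learned policy with one transferred from another task, and lets the transferred part fade. They give an asymptotic convergence analysis and report a jumpstart in simulations, but obtain no rate.

Their simulations use the actor step size $1/(k\log k)$, whose partial sums grow like $\log\log k$. Larger steps are therefore the obvious way to improve the scheme. However, TACT indexes the actor's step size by the number of plays of the \emph{action}, and the critic's by the number of visits to the \emph{state}. An action that is first tried late takes large steps against an almost frozen critic. If it improves on its predecessors, it is reinforced for a long time and postpones the trial of still better actions. This can happen once at every intermediate cost value.

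The closest work in mechanism is that of Chung \textit{et al.} \cite{chung}, who showed that a pessimistic constant baseline can make natural policy gradient commit to a bad action forever. Mei \textit{et al.} \cite{mei} showed that the exact value baseline restores convergence, and Liu \textit{et al.} \cite{liu} studied baselines that are misplaced because a critic is shared. In our setting the baseline is learned, and the algorithm creates its own pessimism repeatedly. The closest work in form is that of Cesa-Bianchi \textit{et al.} \cite{cesa}, who showed that Boltzmann exploration over empirical means is suboptimal for both slow and fast temperature schedules.

Several quantitative lower bounds are known for related algorithms. G.~Li \textit{et al.} \cite{softmax} proved that exact softmax policy gradient can need $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations, using a chain of states in which each link raises the waiting time to a fixed power. Baudry \textit{et al.} \cite{baudry} obtained polynomial regret for gradient bandits with too large a constant learning rate. Lattimore \cite{lattimore} obtained linear regret, in a diffusion approximation, on instances that depend on the horizon. On the positive side, Singh \textit{et al.} \cite{singh} proved an almost sure value gap of $O(k^{-1}\log k)$ for a projected AC method. Their step sizes follow a global clock, and the gap is measured within the projected policy class. None of these results gives the best rate available to AC with per-action step sizes.

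We determine that rate for a single traffic state with deterministic costs taking $K\geq3$ values, over the step-size schedules of Definition~\ref{df:adm}. Write $\log^{[\sigma]}$ for the $\sigma$-th iterate of the logarithm, so that $\log^{[1/2]}\circ\log^{[1/2]}=\log$. There are three contributions.
\begin{itemize}
\item Firstly, no such schedule keeps the expected regret eventually below $\log^{[\sigma]}T$ if $\sigma>1/(K-2)$. This holds on every instance and for every transferred policy, even if the projection radius is tuned to the horizon. In particular, polylogarithmic regret is impossible once $K\geq4$.
\item Secondly, every $\sigma<1/(K-2)$ is attained by an explicit schedule without projection. Thus the threshold is exact.
\item Thirdly, with power-law step sizes and a large projection radius, transfer can cause a delay that is a tower of exponentials, with high probability. Each link of our chain exponentiates the waiting time, and only one state is needed.
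\end{itemize}

Fractional iterates are classical \cite{kneser}, and half-exponential bounds arise in circuit complexity from a similar balancing of compositions \cite{mvw}. We know of no earlier learning algorithm whose optimal regret has this form. Our use of summable reciprocal weights follows Rubin's argument for reinforced urns \cite{davis}.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:lower} proves two lower bounds. Section~\ref{sec:opt} combines them and matches them. Section~\ref{sec:transfer} treats negative transfer, and Section~\ref{sec:concl} lists what remains open.

\begin{table}
\centering
\caption{Main notation.}
\label{tb:notation}
\begin{tabular}{r|l}
\toprule
Symbol & Meaning\\
\midrule
$c_1>\dots>c_K$, $\Delta$ & Cost levels and their smallest gap\\
$\alpha,\beta,\zeta$ & Critic step size, actor step size, transfer rate\\
$\pn,\pe,\po$, $\pt$ & Native, transferred and overall policy; projection radius\\
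$B(n)$, $G(n)$ & $\sum_{i\leq n}\beta(i)$ and $e^{B(n)}$\\
$W_k$, $\eta_k$ & Normalized critic and its step size\\
$g_k(a)$, $w_k(a)$ & Accumulated gain and Boltzmann weight of action $a$\\
$R(T)$, $T^*$ & Expected regret; first stage at which an optimal action is played\\
\bottomrule
\end{tabular}
\end{table}

\section{System model and problem formulation}
\label{sec:model}
\subsection{System model}
Table~\ref{tb:notation} collects the notation. The traffic is static, so the decision process has one state. Each switching pattern $a$ in a finite set $\mathcal A$ has a deterministic cost $c(a)$. The distinct costs, or \emph{levels}, are $c_1>\dots>c_K$ with $K\geq3$, and $\Delta=\min_j(c_j-c_{j+1})$. Actions of cost $c_K$ are optimal.

Such instances occur in the cost model of \cite{tact}. Let an always-active macro BS carry all the traffic, and let $N$ switchable micro BSs have no traffic in their coverage. The cost is then a constant plus the idle powers of the active micro BSs. Equal idle powers give $K=N+1$. A constant $1/2$ and idle powers $2^{-i-1}$, $1\leq i\leq N$, give $K=2^N$ costs in $[0,1]$ with $\Delta=2^{-N-1}$.

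Let $\nu_k(a)$ count the plays of $a$ in stages $1,\dots,k$, and let $\mathcal F_k$ be the history of these stages. At stage $k$, TACT draws $a_k=a$ with probability $w_{k-1}(a)/Z_{k-1}$, where
\[
w_k(a)=\exp\{\po^{(k)}(a)/\tau\},\qquad Z_k=\sum_{a}w_k(a).
\]
With discount factor $\gamma\in[0,1)$ and $\delta_k=c(a_k)+\gamma V_{k-1}-V_{k-1}$, the updates are
\begin{align}
V_k&=V_{k-1}+\alpha(k)\delta_k,\\
\pn^{(k)}(a)&=\pn^{(k-1)}(a)-\mathbf 1\{a_k=a\}\,\beta(\nu_k(a))\,\delta_k,\\
\po^{(k)}(a)&=\Big[\big(1-\zeta(\nu_k(a))\big)\pn^{(k)}(a)+\zeta(\nu_k(a))\,\pe(a)\Big]_{-\pt}^{\pt}.\label{eq:po}
\end{align}
The brackets denote projection onto $[-\pt,\pt]$, and \eqref{eq:po} also defines $\po^{(0)}$. The values $V_0$, $\pn^{(0)}$ and $\pe$ are arbitrary and finite. We allow $\pt\in(0,\infty]$, so classical AC is the case $\zeta\equiv0$, $\pt=\infty$. Dividing $\beta$, $\pn^{(0)}$, $\pe$ and $\pt$ by the temperature $\tau$, we take $\tau=1$.

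\begin{definition}
\label{df:adm}
A schedule $(\alpha,\beta,\zeta)$, fixed independently of the horizon, is \emph{admissible} if:
\begin{enumerate}
\item $\alpha$ and $\beta$ are positive and nonincreasing, $\alpha(1)\leq1$, $\sum\alpha(k)=\sum\beta(k)=\infty$ and $\sum\alpha(k)^2<\infty$;
\item $\beta/\alpha$ is nonincreasing and $\sup_k\alpha(k)/\alpha(2k)<\infty$;
\item $0\leq\zeta\leq1$ and $\zeta(k)=O(\beta(k))$.
\end{enumerate}
\end{definition}
This covers the schedule simulated in \cite{tact}: $\alpha(k)=1/k$, $\beta(k)=1/(k\log k)$ with $\beta(1)$ set to $2$, and $\zeta(k)=\theta^k$ with $0<\theta<1$. It also covers the \emph{power-law schedules}
\begin{equation}
\label{eq:power}
\alpha(k)=k^{-\omega_1},\quad\beta(k)=k^{-\omega_2},\quad\zeta(k)=\theta^k,\qquad \tfrac12<\omega_1\leq\omega_2<1 .
\end{equation}
All schedules below are admissible.

\subsection{Problem formulation}
We want to minimize the growth of the expected excess cost
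\[
R(T)=E\sum_{k=1}^T\big(c(a_k)-c_K\big).
\]
To measure growth we use the generalized logarithm of \cite{clenshaw}. Put $\psi(x)=x$ on $[0,1]$ and $\psi(x)=1+\psi(\log x)$ for $x>1$. This is an increasing $1$-Lipschitz bijection of $[0,\infty)$.

\begin{definition}
For $\sigma\geq0$, let $\exp^{[\sigma]}x=\psi^{-1}(\psi(x)+\sigma)$, and let $\log^{[\sigma]}$ be its inverse, defined for large arguments. For a function $f$ tending to infinity, the \emph{upper and lower orders} $\uord f$ and $\lord f$ are the upper and lower limits of $\psi(f(x))-\psi(x)$. We write $\ord f$ when they agree.
\end{definition}
For integer $\sigma$ these are the usual iterates. We use four elementary rules without further comment.
\begin{itemize}
\item Under composition, upper orders are subadditive and lower orders are superadditive.
\item If $\uord f_1<\lord f_2$, then $f_1<f_2$ eventually.
\item Rounding and the maps $x\mapsto Cx^r$ with $C,r>0$ have order $0$. Indeed, $\log^{[3]}(Cx^r)-\log^{[3]}x\to0$ and $\psi$ is Lipschitz.
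\item The upper order of $f_1+f_2$ or $f_1f_2$ is the larger of the two upper orders, since both eventually lie between $\max(f_1,f_2)$ and its square.
\end{itemize}
In particular, for $0<\sigma<1$, the function $\log^{[\sigma]}T$ grows faster than every power of $\log T$ and more slowly than every power of $T$.

The speed of the actor is described by
\[
B(n)=\sum_{i=1}^n\beta(i),\qquad G(n)=e^{B(n)}.
\]
The letter $C$ denotes positive constants that may change from line to line. They may depend on the instance, the schedule, $\gamma$, $\pe$ and the initial values, but never on $\pt$ or on a running index. Since $G(n)\geq e^{\beta(1)}>1$ for $n\geq1$, constant factors can be absorbed into $G(n)^C$.

\section{Regret lower bounds for stochastic BS switching}
\label{sec:lower}
\subsection{Pathwise bounds on the policy}
Put $W_k=(1-\gamma)V_k$ and $\eta_k=(1-\gamma)\alpha(k)$. Then
\[
W_k=(1-\eta_k)W_{k-1}+\eta_kc(a_k).
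\]
Let $g_k(a)=\pn^{(k)}(a)-\pn^{(0)}(a)$ be the \emph{gain} of $a$. If the $i$-th play of $a$ occurs at stage $k$, it adds $\beta(i)(W_{k-1}-c(a))$ to the gain. Let $D$ be the diameter of $\{W_0,c_1,\dots,c_K\}$, so that $|W_k-c(a)|\leq D$ always.

Write $\Gamma(l,k)=\prod_{l<i\leq k}(1-\eta_i)$. Admissibility and telescoping give
\begin{equation}
\label{eq:basic}
\beta(k)\leq C\eta_k,\qquad \eta_k\leq Ck^{-1/2},\qquad \sum_{r\geq1}\eta_{t+r}\Gamma(t,t+r-1)\leq1\quad(t\geq0).
\end{equation}

\begin{lemma}
\label{lem:basic}
The following hold on every path.
\begin{enumerate}
\item[(a)] The quantity inside the projection in \eqref{eq:po} differs from $g_k(a)$ by at most $C$.
\item[(b)] The sum of all decreases of the gain of an optimal action is at most $C$.
\item[(c)] If the first $k$ stages all play $a$, then $|g_k(a)|\leq C$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $n=\nu_k(a)$, the difference in (a) is at most $|\pn^{(0)}(a)|+|\pe(a)|+\zeta(n)DB(n)$. For $n\geq1$ we have $\zeta(n)B(n)\leq C\beta(n)B(n)\leq C\sum_i\beta(i)^2<\infty$.

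For (b), note that $c_K-W_k\leq D\Gamma(0,k)$. The $i$-th play of an action occurs at stage $i$ or later. It therefore lowers the gain of an optimal action by at most $D\beta(i)\Gamma(0,i-1)$, and these terms are summable by \eqref{eq:basic}. In (c), the same terms bound the absolute increments.
\end{proof}

The next lemma says that an action can gain much only if costlier actions have often been played.

\begin{lemma}
\label{lem:gain}
Let $n\geq1$ be an integer. If at most $n$ of the first $k$ stages play an action costlier than $a$, then $g_k(a)\leq CB(n)$.
\end{lemma}
\begin{proof}
The first $n$ plays of $a$ contribute at most $DB(n)$. Call its other plays \emph{late}. Let $J$ be the set of stages in $(n,k]$ that play a costlier action, so $|J|\leq n$. For $n\leq l\leq k$,
\[
W_l-c(a)\leq D\Gamma(n,l)+D\sum_{t\in J,\ t\leq l}\eta_t\Gamma(t,l).
\]
The $r$-th late play has step size $\beta(n+r)$ and occurs at stage $n+r$ or later. Hence the first term contributes at most $D\sum_r\beta(n+r)\Gamma(n,n+r-1)\leq C$.

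Fix $t\in J$. The $r$-th late play after stage $t$ has step size at most $\beta(n+r)$ and occurs at stage $t+r$ or later. Hence $t$ contributes at most $D\sum_r\eta_t\beta(n+r)\Gamma(t,t+r-1)$. We claim that
\[
\eta_t\beta(n+r)\leq C\beta(n)\eta_{t+r}.
\]
For $r\leq t$, this follows from $\eta_t\leq C\eta_{2t}\leq C\eta_{t+r}$. For $r>t$, the monotonicity of $\beta/\alpha$ gives
\[
\eta_t\beta(n+r)\leq\eta_t\beta(r)\leq\eta_r\beta(t)\leq C\eta_{t+r}\beta(n).
\]
By \eqref{eq:basic}, each $t\in J$ thus contributes at most $C\beta(n)$. Finally, $n\beta(n)\leq B(n)$.
\end{proof}

\subsection{The cost of a slow actor}
Let $q_k$ be the conditional probability, given $\mathcal F_k$, that $a_{k+1}$ is suboptimal.

\begin{theorem}
\label{th:slow}
For all $\pt$ and $T\geq1$, we have $R(T)\geq\Delta T\,G(T)^{-C}$. Moreover,
\begin{equation}
\label{eq:slow}
T\leq n\,G(n)^C\qquad\text{for every integer }n\geq2R(T)/\Delta .
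\end{equation}
\end{theorem}
\begin{proof}
Let $S_k$ count the suboptimal plays up to stage $k$, and suppose $S_k\leq n$. Suboptimal gains are then at least $-DB(n)$, and all gains are at most $CB(n)$ by Lemma~\ref{lem:gain}. Projection only moves a value toward zero, so Lemma~\ref{lem:basic}(a) gives $q_k\geq G(n)^{-C}$. Therefore
\[
R(T)/\Delta\geq ES_T=\sum_{k<T}Eq_k\geq T\,G(n)^{-C}\Pr(S_T\leq n).
\]
Taking $n=T$ proves the first claim. If $n\geq2R(T)/\Delta$, then $\Pr(S_T\leq n)\geq1/2$ by Markov's inequality, and \eqref{eq:slow} follows.
\end{proof}

\subsection{The cost of a fast actor}
Call an action \emph{fresh} until it is first played. A fresh action keeps its weight $w_0(a)$, so the process can be generated in two steps. First, draw a \emph{list} of all actions by sampling without replacement, with probabilities proportional to $w_0$. Then, at each stage, play a non-fresh action $a$ with probability $w(a)/Z$, and otherwise play the first fresh action on the list. The law is unchanged, because the decisions made so far never depend on the order of the unused part of the list.

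We now condition on the list. A \emph{record} is an action cheaper than all actions before it. Let $b_1,\dots,b_\Lambda$ be the records in order, and let $T_j\leq\infty$ be the stage at which $b_j$ is first played. The first optimal play occurs at $T^*=T_\Lambda$. Let $H_m$ be the event that the first $m$ stages all play $b_1$, and put
\[
\ell(t)=\lceil1/(2\eta_t)\rceil\geq\sqrt t/C .
\]

\begin{lemma}
\label{lem:takeover}
Let $D\Gamma(0,m)\leq\Delta/2$, $j\geq2$ and $t\geq1$. On $H_m\cap\{t<T_j<\infty\}$, from stage $T_j$ until the next fresh action is played,
\[
g_k(b_j)\geq\tfrac{\Delta}{4}\,B\big(\min\{\nu_k(b_j),\ell(t)\}\big).
\]
\end{lemma}
\begin{proof}
Let $y_k=\min\{W_k-c(b_j),\Delta/2\}$. On $H_m$ we have $W_m\geq c(b_1)-\Delta/2$, so $y_m=\Delta/2$. Every action before $b_j$ on the list costs at least $c(b_j)+\Delta$, so playing it does not decrease $y$. A play of $b_j$ occurs after stage $t$ and multiplies $y$ by at least $1-\eta_t$.

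Just before the $i$-th play of $b_j$ we thus have $y\geq\frac\Delta2(1-\eta_t)^{i-1}$. This is nonnegative for all $i$, and at least $\Delta/4$ for $i\leq\ell(t)$.
\end{proof}

We combine this with a race estimate. Let $U$ be the total initial weight of the actions after $b_j$ on the list. Suppose that, until one of them is played, $b_j$ has weight at least $v_n$ after its $n$-th play, where $v_n$ is deterministic. After that play, a fresh action comes before the next play of $b_j$ with probability at most $U/(U+v_n)$. If this does not happen for any $n<s$, then $T_{j+1}>s$. Hence, for every integer $s\geq1$,
\begin{equation}
\label{eq:race}
\Pr(T_{j+1}>s\mid\text{list},\mathcal F_{T_j})\geq\prod_{n=1}^{s-1}\frac{v_n}{v_n+U}\geq\exp\Big(-\sum_{n=1}^{s-1}\frac U{v_n}\Big).
\end{equation}

\begin{theorem}
\label{th:fast}
Suppose that $\sum_nG(n)^{-\Delta/4}<\infty$, and let $\phi(t)=\lceil G(\ell(t))^{\Delta/4}\rceil$. For all $\pt$ and all $m\geq1$ with $D\Gamma(0,m)\leq\Delta/2$,
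\[
\Pr\Big(T^*>\min\big\{\lceil e^{\pt}\rceil,\ \phi^{\circ(K-2)}(m)\big\}\Big)\geq e^{-Cm},
\]
where $\phi^{\circ d}$ is the $d$-fold composition of $\phi$.
\end{theorem}
\begin{proof}
The initial weights lie in $[1/C,C]$. With probability at least $1/C$, the list begins with actions of costs $c_1,\dots,c_K$ in this order. Fix such a list, for which $\Lambda=K$. By Lemma~\ref{lem:basic}(a) and (c), $H_m$ has conditional probability at least $e^{-Cm}$.

For $j\geq2$, put $t_j=\min\{\lceil e^{\pt}\rceil,\phi^{\circ(j-2)}(m)\}$. On $H_m$ we have $T_2>t_2$. Suppose that $H_m$ holds and $T_j>t_j$ for some $2\leq j<K$. If $T_j=\infty$ or $t_j=\lceil e^{\pt}\rceil$, then $T_{j+1}>t_{j+1}$ automatically.

Otherwise $t_{j+1}=\min\{\lceil e^{\pt}\rceil,\phi(t_j)\}$. By Lemmas~\ref{lem:basic}(a) and \ref{lem:takeover}, we may use \eqref{eq:race} with
\[
1/v_n=e^{-\pt}+CG(n)^{-\Delta/4}+CG(\ell(t_j))^{-\Delta/4}.
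\]
Each of the three terms has sum at most $C$ over $n<t_{j+1}$, and $U\leq C$. So $T_{j+1}>t_{j+1}$ with conditional probability at least $1/C$. Multiplying over the $K-2$ values of $j$ completes the proof.
\end{proof}

Only the first $m$ stages are improbable. Each further level applies $\phi$ to the waiting time at the price of a constant factor in probability.

\begin{corollary}
\label{cor:fast}
Suppose that $\lord G\geq\sigma>1/(K-2)$, and let $0<s<(K-2)\sigma-1$. For each fixed $\pt$, we have $R(T)\geq T/\log^{[s]}T$ for all large $T$. Moreover, $\inf_{\pt}R(T)\geq T^{1/3}/\log^{[s]}T$ for all large $T$.
\end{corollary}
\begin{proof}
The function $G$ eventually exceeds every polynomial, so Theorem~\ref{th:fast} applies, and $\lord\phi\geq\sigma$. Choose $s'$ with $s<s'<(K-2)\sigma-1$ and put $m=\lceil\log^{[1+s']}T\rceil$. As a function of $T$, $\phi^{\circ(K-2)}(m)$ has positive lower order, so it eventually exceeds $T$. Hence
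\[
R(T)\geq\Delta e^{-Cm}\min\{T,e^{\pt}\},
\]
where $e^{Cm}$ has order $-s'<-s$. The projection also gives
\[
R(T)\geq\Delta Te^{-2\pt}/|\mathcal A|.
\]
For the first claim, use the first inequality if $\pt=\infty$ and the second otherwise. For the second claim, use the first inequality if $e^{\pt}\geq T^{1/3}$ and the second otherwise.
\end{proof}

\section{Optimal regret of the transfer actor-critic algorithm}
\label{sec:opt}
\subsection{Motivation and formulation of the schedule}
By Theorem~\ref{th:slow}, small regret requires $G$ to have large order. By Corollary~\ref{cor:fast}, that order must not exceed $1/(K-2)$. We therefore construct a schedule with any prescribed order $\sigma\in(0,1)$.

Let $h\geq1$ be nondecreasing and equal to $\log^{[1-\sigma]}$ for large arguments. Set
\begin{equation}
\label{eq:schedule}
\alpha(n)=n^{-3/4},\qquad\beta(n)=n^{-3/4}\min_{1\leq i\leq n}h(i)\,i^{-1/4},\qquad\zeta(n)=\theta^n .
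\end{equation}
Splitting the minimum at $i=\sqrt n$ gives
\[
\min\{h(\sqrt n),n^{1/8}\}\leq n\beta(n)\leq h(n).
\]
Hence $n\beta(n)\to\infty$, and the schedule is admissible. Since $n\beta(n)\leq B(n)\leq h(n)(1+\log n)$, we have $\ord B=\sigma-1$ and $\ord G=\sigma$.

\subsection{Regret analysis}
The next theorem shows that, below the threshold, Theorem~\ref{th:slow} gives the correct order.

\begin{theorem}
\label{th:upper}
Let $\pt=\infty$, $n\beta(n)\to\infty$ and $\ord G=\sigma<1/(K-2)$. Put $B^-(x)=\min\{n\geq1:B(n)\geq x\}$. Then
\[
R(T)\leq C\,B^-(C\log T)\quad\text{for }T\geq2,\qquad\text{and}\qquad\ord R=-\sigma .
\]
\end{theorem}
The proof is in the Appendix. Outside an event whose probability is stretched-exponentially small in $m$, the costliest level is played $O(m)$ times before the optimal actions take over. By Lemma~\ref{lem:gain}, each further level applies a power of $G$ to this count. The resulting function of $m$ has upper order at most $(K-2)\sigma<1$, so it adds only a constant to the expected regret.

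We can now state the main result.

\begin{theorem}
\label{th:main}
Consider any single-state instance with $K\geq3$ deterministic cost levels, any initial values and any transferred policy.
\begin{enumerate}
\item[(a)] If $\sigma>1/(K-2)$, then every admissible schedule has $\inf_{\pt}R(T)>\log^{[\sigma]}T$ for infinitely many $T$.
\item[(b)] If $0<\sigma<1/(K-2)$, then some admissible schedule, depending only on $K$ and $\sigma$, has $R(T)\leq\log^{[\sigma]}T$ for all large $T$ when $\pt=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that (a) fails. For large $n$, put $T=\lfloor\exp^{[\sigma]}(\Delta n/3)\rfloor$. Some $\pt$ then has $R(T)\leq\Delta n/2$. The constant in \eqref{eq:slow} does not depend on $\pt$, so $T\leq nG(n)^C$.

As a function of $n$, $T$ has order $\sigma>0$. Hence $T\geq n^2$ eventually, and $G(n)^C\geq\sqrt T$. It follows that $\lord G\geq\sigma$. Corollary~\ref{cor:fast} now gives $\inf_{\pt}R(T)\geq T^{1/3-o(1)}$, a contradiction.

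For (b), use \eqref{eq:schedule} with an order strictly between $\sigma$ and $1/(K-2)$, and apply Theorem~\ref{th:upper}.
\end{proof}

Table~\ref{tb:rates} lists the consequences for four families of schedules. The first row follows from Theorem~\ref{th:slow}, and the last from Corollary~\ref{cor:fast}. The second row uses $\alpha(n)=n^{-3/4}$ and $B(n)\sim\frac12\log^2n$ in Theorems~\ref{th:slow} and \ref{th:upper}. That schedule needs no knowledge of $K$.

\begin{table}
\centering
\caption{Expected regret for large $T$, with one state, deterministic costs and $\pt=\infty$.}
\label{tb:rates}
\begin{tabular}{lcl}
\toprule
Actor step size & $\ord G$ & Regret\\
\midrule
$1/(n\log n)$, as in \cite{tact} & $-1$ & at least $T/(\log T)^C$\\
$(4+\log n)/n$ & $0$ & $\exp\Theta(\sqrt{\log T})$\\
\eqref{eq:schedule} with $\sigma<1/(K-2)$ & $\sigma$ & $\log^{[\sigma+o(1)]}T$\\
Power law \eqref{eq:power}, with $K\geq4$ & $1$ & at least $T/\log^{[s]}T$, for every $0<s<K-3$\\
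\bottomrule
\end{tabular}
\end{table}

\section{Analysis of negative transfer}
\label{sec:transfer}
The delay in Theorem~\ref{th:fast} comes from a rare event. Transfer can make it typical, even though the transferred policy fades geometrically. The reason is that a negative transferred value fades only for actions that have been tried, which gives them an advantage over fresh actions. Write $\Tow(d)=\exp^{[d]}(1)$ for the tower of height $d$.

\begin{theorem}
\label{th:tower}
Use a power-law schedule \eqref{eq:power} with $\tau=1$ and $\pn^{(0)}=0$. Let the $K\geq3$ actions have distinct costs in $[0,1]$, and let $W_0\in[0,1]$. There is a constant $C_0$, depending only on $\omega_1,\omega_2,\theta,\gamma$, such that the following holds whenever $0<\varepsilon<1$, $L\geq C_0\log(1/(\varepsilon\Delta))$ and $\pt\geq KL$.
\begin{enumerate}
\item[(a)] If $\pe(a)=-jL$ for the action of cost $c_j$, then with probability at least $1-\varepsilon$,
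\[
T^*>\min\{e^{\pt},\ \Tow(K-2)\}.
\]
\item[(b)] If $\pe\equiv-L$ and $\log K\geq4$, then with probability at least $1-\varepsilon-K^{-1/8}$,
\[
T^*>\min\{e^{\pt},\ \Tow(\tfrac12\log K-2)\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof, constants depend only on $\omega_1,\omega_2,\theta,\gamma$. We have $D\leq1$, $\Delta\leq1/2$, $K\leq2/\Delta$ and $w_0=e^{\pe}$. Put
\[
\lambda=(1-\theta)\Delta/4,\quad r=\omega_1(1-\omega_2)/2,\quad\rho=Ke^{-(1-\theta)L},\quad\phi(t)=\lceil G(\ell(t))^\lambda\rceil .
\]
Let $m$ be the least integer with $m^r\geq2/(r\lambda)$ and $\exp(-(1-\gamma)m^{1-\omega_1})\leq\Delta/2$. Then $m\leq\Delta^{-C}$ and $D\Gamma(0,m)\leq\Delta/2$.

Since $B(n)\geq n^{1-\omega_2}$, the sum $\Sigma=\sum_nG(n)^{-\lambda}$ is at most $\Delta^{-C}$. Since also $\ell(t)\geq t^{\omega_1}/2$, for $t\geq m$ we have
\[
\phi(t)^r\geq\exp(r\lambda t^{2r}/2)\geq\exp(t^r).
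\]
Thus $\phi(t)\geq t$, and by induction $\phi^{\circ d}(m)\geq\phi^{\circ d}(m)^r\geq\Tow(d)$.

Condition on a list along which $\pe$ is nonincreasing. The actions after $b_j$ have total weight $U\leq Ke^{\pe(b_j)}$. Once $b_j$ has been played, its transfer rate is at most $\theta$. Its transferred term is then at least $\theta\pe(b_j)$, and
\begin{equation}
\label{eq:rho}
U\leq Ue^{-\theta\pe(b_j)}\leq\rho .
\end{equation}
While only $b_1$ has been played, the proof of Lemma~\ref{lem:basic}(c) gives $|g_k(b_1)|\leq1/(1-\gamma)$. By \eqref{eq:rho}, $H_m$ fails with probability at most $m\rho e^{1/(1-\gamma)}$.

Define $t_j$ as in the proof of Theorem~\ref{th:fast}, with the present $\phi$, and repeat that induction for $2\leq j<\Lambda$. Lemma~\ref{lem:takeover} and \eqref{eq:rho} allow us to use \eqref{eq:race} with
\[
U/v_n\leq\rho\big(e^{-\pt}+G(n)^{-\lambda}+G(\ell(t_j))^{-\lambda}\big).
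\]
Each step therefore fails with probability at most $\rho(2+\Sigma)$. Consequently,
\[
T^*>\min\{e^{\pt},\Tow(\Lambda-2)\}
\]
whenever $\Lambda\geq2$, except with conditional probability $\rho\,(me^{1/(1-\gamma)}+K(2+\Sigma))$. For large $C_0$, this is at most $\varepsilon/2$.

In (a), the list is in order of decreasing cost except with probability $K^2e^{-L}\leq\varepsilon/2$. On that list $\pe$ is decreasing and $\Lambda=K$.

In (b), every list qualifies, and the list is a uniform permutation. Its record indicators are independent, with means $1,1/2,\dots,1/K$ \cite{renyi}. Hence $E\Lambda\geq\log K$, and Chernoff's bound gives $\Pr(\Lambda<\frac12\log K)\leq K^{-1/8}$.
\end{proof}

For the example with $K=2^N$ in Section~\ref{sec:model}, it suffices to take $L=O(N+\log(1/\varepsilon))$. The transferred policy in (b) encodes the uniform strategy, and sampling from it without learning finds the best pattern in $2^N$ stages on average. When $\pt$ is large enough, TACT instead needs a tower of height $\Omega(N)$ with high probability.

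\section{Conclusion}
\label{sec:concl}
Under static traffic with $K$ deterministic cost levels, the expected regret of TACT over admissible schedules has a sharp threshold at the $\frac1{K-2}$-th iterate of the logarithm. A slow actor discards bad actions too slowly, while a fast actor lets each intermediate level exploit an outdated critic. No fixed transferred policy moves the threshold, and with power-law step sizes transfer can make the worst delays typical.

The lower bound is a worst-case bound for any class of decision processes that contains these instances. The matching upper bound is proved only for one state and deterministic costs. We have not settled the boundary case $\sigma=1/(K-2)$, random costs, several traffic states, or step sizes chosen with knowledge of the horizon.

\section*{Appendix}
\begin{proof}[Proof of Theorem~\ref{th:upper}]
Since $n\beta(n)\to\infty$, we have $\sigma\geq0$ and, by \eqref{eq:basic}, $k\eta_k\to\infty$. Since $\pt=\infty$, each weight $w_k(a)$ is within a constant factor of $e^{g_k(a)}$. Fix an optimal action $a^*$. By Lemma~\ref{lem:basic}(b), $w_k(a^*)\geq w_*$ for a constant $w_*>0$.

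Let $X_k=W_k-c_K$. While $X\leq\Delta$, suboptimal gains do not increase, and optimal gains fall by at most $C$ in total. The odds $q/(1-q)$ thus grow by at most a constant factor $Q\geq1$, and so does $q$:
\begin{equation}
\label{eq:mono}
X_i\leq\Delta\ \text{ for all }l\leq i<k\quad\Longrightarrow\quad q_k\leq Qq_l .
\end{equation}
Put $q_\circ=\Delta/(4DQ)$ and $\epsilon=\Delta q_\circ/4\leq\Delta/16$.

\emph{Step 1: a good event.}
Let $\mu_k=E[c(a_k)-c_K\mid\mathcal F_{k-1}]$, so that $\Delta q_{k-1}\leq\mu_k\leq Dq_{k-1}$. Define $\bar X_0=X_0$ and $\bar X_k=(1-\eta_k)\bar X_{k-1}+\eta_k\mu_k$. Then
\[
X_k-\bar X_k=\sum_{l=1}^k\eta_l\Gamma(l,k)\big(c(a_l)-c_K-\mu_l\big).
\]
The coefficients are deterministic and sum to at most $1$. Each is at most $Ck^{-1/4}$. For $l\geq\sqrt k$ this follows from \eqref{eq:basic}. For $l<\sqrt k$ and large $k$, it follows from $\eta_i\geq1/i$ for $i>\sqrt k$, which gives $\Gamma(l,k)\leq\lceil\sqrt k\rceil/k$. Azuma's inequality now yields
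\[
\Pr(|X_k-\bar X_k|>\epsilon)\leq2\exp(-k^{1/4}/C).
\]

Next, let $y_k\in[0,1]$ be adapted, with conditional means $\hat y_k$. By convexity, the exponentials of $\sum(y_l-(e-1)\hat y_l)$ and of $\sum((1-e^{-1})\hat y_l-y_l)$ are supermartingales. By the maximal inequality, with probability at least $1-2e^{-m}$,
\begin{equation}
\label{eq:count}
\sum_{l\leq k}y_l\leq2\sum_{l\leq k}\hat y_l+m\quad\text{and}\quad\sum_{l\leq k}\hat y_l\leq2\sum_{l\leq k}y_l+2m\qquad\text{for all }k.
\end{equation}

Let $\mathcal E_m$ be the event that $|X_k-\bar X_k|\leq\epsilon$ for all $k\geq m$, and that \eqref{eq:count} holds for the sequences
\[
y^{(j)}_k=\mathbf 1\{c(a_k)\geq c_j\}\quad(1\leq j<K),\qquad y^*_k=\frac{w_*\mathbf 1\{a_k=a^*\}}{w_{k-1}(a^*)} .
\]
Then $\Pr(\mathcal E_m^c)\leq C\exp(-m^{1/4}/C)$. In Steps 2--5 we work on $\mathcal E_m$, with $m$ at least a large constant $m_0$.

\emph{Step 2: the critic before and after takeover.}
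Let $\kappa\leq\infty$ be the first $k\geq m$ with $\bar X_k\leq\Delta/4$ and $q_k\leq q_\circ$. We claim that
\begin{equation}
\label{eq:phases}
X_k\leq\Delta/2\quad(k\geq\kappa),\qquad X_k\geq\epsilon\quad(2m\leq k\leq\kappa).
\end{equation}
Suppose $\bar X_l\leq\Delta/4$ for $\kappa\leq l\leq k$. Then $X_l\leq\Delta/2$ for these $l$, and \eqref{eq:mono} gives $\mu_{k+1}\leq DQq_\circ=\Delta/4$. Hence $\bar X_{k+1}\leq\Delta/4$. The first claim follows by induction.

For $m\leq k<\kappa$ there are two cases. If $\bar X_k>\Delta/4$, then $\bar X_{k+1}\geq3\Delta/16\geq3\epsilon$, because $\eta_{k+1}\leq1/4$ for large $m_0$. Otherwise $q_k>q_\circ$, and so $\mu_{k+1}\geq4\epsilon$. In both cases,
\[
(3\epsilon-\bar X_{k+1})^+\leq(1-\eta_{k+1})(3\epsilon-\bar X_k)^+ .
\]
We have $\bar X_m\geq-D$, and $\Gamma(m,2m)\to0$ because $k\eta_k\to\infty$. For large $m_0$, it follows that $\bar X_k\geq2\epsilon$ when $2m\leq k\leq\kappa$. This proves the second claim.

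\emph{Step 3: the sum of reciprocal total weights.}
By \eqref{eq:phases}, if $i>2m$ and the $i$-th play of $a^*$ occurs by stage $\kappa$, it gains at least $\epsilon\beta(i)$. For large $m_0$, this is at least $2\log(i/(i-1))$. Up to stage $\kappa$, the weight of $a^*$ after $n\geq2m$ plays is therefore at least $(n/(2m))^2/C$. Hence
\[
\sum_{k\leq\kappa}y_k^*\leq2m+C\sum_{n\geq2m}(2m/n)^2\leq Cm .
\]
The conditional mean of $y_k^*$ is $w_*/Z_{k-1}$, so \eqref{eq:count} gives
\begin{equation}
\label{eq:clock}
\sum_{k\leq\kappa}1/Z_{k-1}\leq Cm .
\end{equation}

\emph{Step 4: suboptimal plays before takeover.}
Let $S^{(j)}=\sum_{k\leq\kappa}y_k^{(j)}$. By Lemma~\ref{lem:gain} with $n=1$, actions of cost $c_1$ have weight at most $C$. Then \eqref{eq:count} and \eqref{eq:clock} give $S^{(1)}\leq F_1(m):=\lceil Cm\rceil$.

Suppose $S^{(j-1)}\leq F_{j-1}(m)$. By Lemma~\ref{lem:gain}, all actions of cost at least $c_j$ have weight at most $G(F_{j-1}(m))^C$ up to stage $\kappa$. In the same way,
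\[
S^{(j)}\leq F_j(m):=\big\lceil Cm\,G(F_{j-1}(m))^C\big\rceil .
\]
By induction, $\uord F_j\leq(j-1)\sigma$. Thus at most $F(m):=F_{K-1}(m)$ suboptimal plays occur up to stage $\kappa$, even if $\kappa=\infty$, and
\[
\uord F\leq(K-2)\sigma<1 .
\]

\emph{Step 5: suboptimal plays after takeover.}
Let $a$ be suboptimal. All its plays after the first $F(m)$ occur after stage $\kappa$. By \eqref{eq:phases}, its gain after $n\geq F(m)$ plays is at most
\[
DB(F(m))-\tfrac\Delta2\big(B(n)-B(F(m))\big).
\]
Since $Z_k\geq w_*$, its selection probability is at most $1/T$ once $B(n)\geq C\max\{B(F(m)),\log T\}$. The number of its plays made with selection probability above $1/T$ is therefore at most
\[
\tilde F(m)+B^-(C\log T),\qquad\text{where }\tilde F(m)=B^-\big(CB(F(m))\big).
\]

\emph{Step 6: taking expectations.}
We have $\ord B=\sigma-1$, and $B(B^-(x)-1)<x$ implies $\uord B^-\leq1-\sigma$. Hence $\uord\tilde F\leq\uord F<1$, so $\tilde F(m)\leq\exp(m^{1/8})$ eventually.

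Let $M$ be the least $m\geq m_0$ for which $\mathcal E_m$ holds. It does not depend on $T$, and $\Pr(M>m)\leq C\exp(-m^{1/4}/C)$. Thus $E\tilde F(M)<\infty$. The plays of $a$ made with selection probability at most $1/T$ have expected number at most $1$ in $T$ stages. Summing over $a$ gives
\[
R(T)\leq D|\mathcal A|\big(1+E\tilde F(M)+B^-(C\log T)\big)\leq C\,B^-(C\log T).
\]
In particular, $\uord R\leq-\sigma$. Conversely, $nG(n)^C$ has upper order $\sigma$. So \eqref{eq:slow} with $n=\lceil2R(T)/\Delta\rceil$ shows that $R(T)\to\infty$ and $\lord R\geq-\sigma$.
\end{proof}

\end{document}
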